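# Dimension-Free Convergence Rate of Expectation-Maximization on Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The surrogate analysis of expectation-maximization (EM) shows that the smallest decrease of the objective over $t$ iterations is $O(1/t)$. We determine when this is the true worst case for Gaussian mixtures. Consider a fixed number $K\ge2$ of components with identity covariance and unknown weights and means, and data in a ball of radius $R$. We show that the worst case over all dimensions, sample sizes, datasets and initializations is $(\log t)^{\Theta(R^2)}/t^2$, for large $t$ and $32\le R^2\le\log t/\log\log t$. Once $R^2\ge17\log t/\log\log t$, the worst case is at least $t^{-1-o(1)}$. We also prove a dimension-free rate of nearly $1/t^2$ for exponential families with bounded missing statistics and strongly-convex, analytic surrogates. There the power of $\log t$ is controlled by the trace of the missing information.

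## 1 Introduction

Expectation-maximization (EM) [1] is the standard method for fitting models with latent variables. It is usually run until an iteration improves the log-likelihood by less than some tolerance. We ask how long this can take when the data need not come from the model and the initialization is arbitrary.

Wu [2] gave conditions under which the limit points of EM are stationary. Kumar and Schmidt [3], building on Mairal [4], obtained a global $O(1/t)$ rate for the smallest squared step when the surrogates are strongly-convex. They asked whether strong-convexity can be relaxed, and whether mixtures of exponential families admit stronger results. Kunstner et al. [5] removed strong-convexity for exponential families by measuring steps in Kullback-Leibler (KL) divergence, and their rate is again $O(1/t)$. For gradient descent on smooth functions, this order is essentially tight [6]. Faster rates for EM are known when the data are drawn from the model, either near the true parameter [7] or for two Gaussians [8, 9, 10]. The Łojasiewicz inequality also gives faster asymptotic rates on a fixed analytic objective [11], but with constants that depend on that objective in an uncontrolled way.

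Our main contribution is to find the worst-case rate of EM for Gaussian mixtures with identity covariance, up to a constant factor in the power of $\log t$. Fix the number of components $K\ge2$ and let the data lie in a ball of radius $R$. The smallest decrease of the average negative log-likelihood (NLL) over $t$ iterations is, in the worst case,

$$\frac{(\log t)^{\Theta(R^2)}}{t^2}\qquad\text{for large } t \text{ and } 32\le R^2\le\frac{\log t}{\log\log t}.$$

The constants do not depend on the dimension, the sample size or the initialization. No prior is needed, and the weights may tend to zero. For $R^2\ge32$, it follows that the rate is $t^{-2+o(1)}$ exactly when $R^2=o(\log t/\log\log t)$.

We prove a similar upper bound for exponential families with any latent space, provided that the missing statistics are bounded and the surrogates are strongly-convex and analytic. Dempster et al. [1] showed that the largest fraction of missing information governs the local rate of EM. Our global bound is governed by the trace of the missing information.

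The proofs use several known ideas. Lemma 2 is a version of Yomdin's quantitative Sard theorem [12], proved by the valley-curve method of D'Acunto and Kurdyka [13]. Applied directly, it would put the number of parameters in the power of $\log t$. We avoid this by showing that the approximate fixed points of EM have small covering numbers in every dimension, and then making a Lyapunov-Schmidt reduction. The covering argument uses the Gaussian width of a set of gradients, a quantity studied by Eldan [14] for mean-field approximations. The hard datasets are inspired by Nesterov's Chebyshev-Rosenbrock function [15].

Section 2 sets up the two classes of models. Section 3 proves the upper bounds and then the lower bound. Section 4 discusses the limits of the results.

## 2 Surrogate optimization

To minimize $f$, a surrogate method chooses a function $g_{k+1}\ge f$ with $g_{k+1}(\lambda^k)=f(\lambda^k)$, and takes a minimizer of $g_{k+1}$ as $\lambda^{k+1}$. We call

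$$\Delta_k=f(\lambda^k)-f(\lambda^{k+1})\ \ge\ g_{k+1}(\lambda^k)-g_{k+1}(\lambda^{k+1})$$

the *gain*. For $\rho$-strongly-convex surrogates, Theorem 1 of [3] states that

$$\Delta_k\ge\frac\rho2\|\lambda^{k+1}-\lambda^k\|^2. \tag{1}$$

Our upper bounds concern $k\ge1$. Leaving out the first step makes them independent of $\lambda^0$.

Norms are Euclidean or operator norms unless stated otherwise. For complex vectors, $\langle\cdot,\cdot\rangle$ is bilinear and $\|\cdot\|$ is the Hermitian norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except in the proof of Theorem 2.

### 2.1 EM for exponential families

Let $P(x,z|\lambda)=P_0(x,z)\exp(\langle S(x,z),\lambda\rangle-A(\lambda))$, where $A$ is convex and differentiable on an open convex set $\Lambda\subset\mathbb R^d$. The average NLL of $x_1,\dots,x_n$ is $f=A-B$, where

$$B(\lambda)=\frac1n\sum_{i=1}^n\log\sum_zP_0(x_i,z)e^{\langle S(x_i,z),\lambda\rangle}.$$

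The sum over $z$ may be an integral, and a differentiable convex regularizer may be included in $A$. The EM surrogate replaces $B$ by its tangent at $\lambda^k$. We assume that the surrogate has a minimizer in $\Lambda$, so that

$$\nabla A(\lambda^{k+1})=\nabla B(\lambda^k). \tag{2}$$

The matrix $\nabla^2B(\lambda)=\frac1n\sum_i\mathrm{Cov}(S\,|\,x_i,\lambda)$ is the *missing information*. We make the following assumptions for some $\rho>0$, $\tau\ge1$ and $\kappa\ge2$. Here an iterate means $\lambda^k$ with $k\ge1$.

- **(A1) Strong-convexity.** For all iterates $\lambda,\lambda'$, we have $\nabla^2A(\lambda)\succeq\rho I$ and $\|\nabla A(\lambda)-\nabla A(\lambda')\|\ge\rho\|\lambda-\lambda'\|$.
- **(A2) Bounded missing statistics.** There are vectors $c_i$ with $\|S(x_i,z)-c_i\|\le\kappa\sqrt\rho$ for all $i,z$. Also, $\operatorname{tr}\nabla^2B\le\tau\rho$ on all of $\mathbb R^d$.
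- **(A3) Analyticity.** The open ball of radius $1/(\kappa\sqrt\rho)$ about each iterate lies in $\Lambda$. The function $A$ extends holomorphically to the corresponding complex ball, with $\|\nabla^2A\|\le\kappa\rho$ there.

Assumption (A1) holds whenever the surrogates are $\rho$-strongly-convex. If $\|S(x_i,z)-c_i\|\le R_i$, then we can take $\tau=\max\{1,\frac1{n\rho}\sum_iR_i^2\}$. In particular, fully observed examples add nothing to this sum.

Write $\mathbb E$ for the average over the dataset. For the *symmetric mixture* $\frac12\mathcal N(\lambda,I)+\frac12\mathcal N(-\lambda,I)$, dropping a constant from $f$ gives

$$f(\lambda)=\tfrac12\|\lambda\|^2-\mathbb E\log\cosh\langle x,\lambda\rangle,\qquad\lambda^{k+1}=\mathbb E[x\tanh\langle x,\lambda^k\rangle]=\lambda^k-\nabla f(\lambda^k). \tag{3}$$

If all $\|x_i\|\le R$ and $R\ge2$, the assumptions hold with $\rho=1$, $\kappa=R$ and $\tau=R^2$.

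### 2.2 EM for Gaussian mixtures

For the mixture $\sum_{j=1}^K\pi_j\mathcal N(\mu_j,I)$, we use the coordinates $\lambda=(a_j,\mu_j)_j$ with $\pi_j=e^{a_j}$. Define

$$\phi_j(x)=a_j-\tfrac12\langle x-\mu_j,x-\mu_j\rangle,\qquad\phi=\log\sum_je^{\phi_j},\qquad f(\lambda)=\sum_j\pi_j-\mathbb E\phi.$$

When the weights sum to one, $f$ is the average NLL up to a constant. The first term of $f$ lets us treat the weights as unconstrained.

The responsibilities are $q_j=e^{\phi_j-\phi}$. Let $\nu_j$ be the probability distribution on the data with masses proportional to $q_j(x_i)$, and let $\mathbb E_j$ be its expectation. EM moves to

$$\pi_j^+=\mathbb Eq_j,\qquad\mu_j^+=\mathbb E_j[x].$$

We regard these as functions of $\lambda$. The gradient is given by $\partial_{a_j}f=\pi_j-\pi_j^+$ and $\nabla_{\mu_j}f=\pi_j^+(\mu_j-\mu_j^+)$.

The surrogate decreases by $\mathrm{KL}(\pi^+\|\pi)+\frac12\sum_j\pi_j^+\|\mu_j^+-\mu_j\|^2$, which is the stationarity measure of [5]. Since KL divergence dominates squared Hellinger distance, at $\lambda=\lambda^k$ we have

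$$\Delta_k\ge\sum_j\Big(\sqrt{\pi_j^+}-\sqrt{\pi_j}\Big)^2+\frac12\sum_j\pi_j^+\|\mu_j^+-\mu_j\|^2. \tag{4}$$

Because weights can be arbitrarily small, this model does not satisfy (A1) with any uniform $\rho$.

## 3 Results

The intervals $[f(\lambda^{k+1}),f(\lambda^k)]$ do not overlap, and the $O(1/t)$ rate uses only that their total length is bounded. Informally, a short interval must also lie next to the value of $f$ at a nearly stationary point, and such values leave little room. We make this precise in four lemmas, derive the two upper bounds from them, and then construct hard datasets.

### 3.1 Counting small gains

**Lemma 1** (Summation)**.** *Let $\kappa\ge2$, $p\ge1$, $\Delta_k\ge0$ and $\sum_{k\ge1}\Delta_k\le4\kappa^2$. Suppose that*

$$\sum_{k\ge1:\ \Delta_k\le\delta}\Delta_k\le\sqrt\delta\,\big(\kappa\log(3+1/\delta)\big)^{p}\qquad\text{for all }\delta>0. \tag{5}$$

*Then $\sum_{k=1}^t\sqrt{\Delta_k}\le(\kappa\log t)^{Cp}$ for all $t\ge3$.*

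*Proof.* The terms with $\Delta_k\le t^{-2}$ contribute at most $1$. Split the others into $O(\log(\kappa t))$ classes of the form $\delta/4<\Delta_k\le\delta$, with $\delta\ge t^{-2}$. Within a class, $\sqrt{\Delta_k}\le2\Delta_k/\sqrt\delta$. By (5), each class contributes at most $2(\kappa\log(3+t^2))^p$. □

**Lemma 2** (Nearly critical values)**.** *Let $F$ be holomorphic on the ball $\|v\|<2$ in $\mathbb C^r$ and real at real points, with $|F|\le1$. For $\epsilon>0$, the set*

$$E=\{F(v)+y:\ v\in\mathbb R^r,\ \|v\|\le1,\ \|\nabla F(v)\|\le\epsilon,\ |y|\le\epsilon\}$$

*has Lebesgue measure at most $\epsilon\,(C\log(3+1/\epsilon))^{r+1}$.*

*Proof.* By Cauchy's estimate, the homogeneous part of $F$ of degree $j$ is bounded by $(\|v\|/2)^j$. So the Taylor polynomial $F_m$ of degree $m$ is within $3(3/4)^m$ of $F$ on $\|v\|\le3/2$. Their gradients are then within $6(3/4)^m$ on $\|v\|\le1$. Choose $2\le m\le C\log(3+1/\epsilon)$ so that both errors are at most $\epsilon$.

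For $u=(v,y)\in\mathbb R^{r+1}$, define

$$P(u)=F_m(v)+2\epsilon y,\qquad G(u)=\|u\|^2+\|\nabla P(u)\|^2/\epsilon^2.$$

Every element of $E$ equals $P(u)$ for some $u$ with $\|u\|^2\le2$ and $G(u)\le10$. By Sard's theorem, the map $(u,\sigma)\mapsto\nabla G(u)-\sigma\nabla P(u)$ has a regular value $b$ with $\|b\|\le1$. Its preimage $\Gamma\subset\mathbb R^{r+2}$ is a smooth one-dimensional manifold, possibly empty.

Let $e\in E$ be a regular value of $P$, and minimize the coercive function $G(u)-\langle b,u\rangle$ on $\{P=e\}$. The minimum is less than $12$, so a minimizer has $\|u\|\le4$ and $\|\nabla P(u)\|\le4\epsilon$. Together with its Lagrange multiplier, it lies on $\Gamma$. Let $\Gamma'$ be the part of $\Gamma$ where these two bounds hold. The critical values of $P$ form a null set, so the area formula gives

$$|E|\le\int_{\Gamma'}|dP|\le4\epsilon\sum_{i=1}^{r+1}\int_{-4}^4\#\big(\Gamma\cap\{u_i=s\}\big)\,ds.$$

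For almost every $s$, the points counted are nonsingular solutions of one linear equation and $r+1$ equations of degree at most $2m$. By Bézout's theorem there are at most $(2m)^{r+1}$ of them. Hence $|E|\le32(r+1)(2m)^{r+1}\epsilon$. □

The next lemma removes the directions in which a fixed-point map contracts. It allows a second norm $N$, which we need for small mixture weights.

**Lemma 3** (Reduction)**.** *Let $M\ge2$ and $\eta=1/(8M^2)$. Split a Euclidean space orthogonally as $V\oplus W$ with $\dim V=r$, write its points as $\zeta=v+w$, and let $N$ be a norm on $W$. Let $f$ be scalar and let $\Psi$ take values in the complexification of $W$. Assume that both are holomorphic on the complex ball $\|\zeta\|<1/M$ and real at real points, and that:*

1. *$\|\Psi(0)\|\le\eta$, and on the whole ball $\|\nabla f\|\le M$, $\|D\Psi\|\le M$ and $\|D_w\Psi\|\le\frac12$.*
2. *At real points of the ball, every $u\in W$ satisfies $N(D_w\Psi\,u)\le\frac12N(u)$, $|\langle\nabla f,u\rangle|\le MN(u)$ and $\|\nabla^2f\,u\|\le MN(u)$.*

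*Call a real point $\zeta$ $\epsilon$-critical if $\|\zeta\|\le\eta$, $\|\nabla f(\zeta)\|\le\epsilon$ and $N(w-\Psi(\zeta))\le\epsilon$. Then the $\epsilon$-neighbourhood of $\{f(\zeta):\zeta\text{ is }\epsilon\text{-critical}\}$ has measure at most $M\epsilon\,(C\log(3+1/\epsilon))^{r+1}$.*

*Proof.* For complex $v$ with $\|v\|<2\eta$, the map $w\mapsto\Psi(v+w)$ is a contraction of the ball $\|w\|\le6M\eta$ into itself. Its fixed point $w(v)$ is a uniform limit of holomorphic functions of $v$, so it is holomorphic. It is real for real $v$, and $\|Dw\|\le2M$. Put $F(v)=f(v+w(v))$, so that $|F-f(0)|\le1$.

If $\zeta=v+w$ is $\epsilon$-critical, contraction in the norm $N$ gives $N(w-w(v))\le2\epsilon$. Therefore

$$|F(v)-f(\zeta)|\le2M\epsilon,\qquad\|\nabla F(v)\|\le(1+2M)(\epsilon+2M\epsilon)\le\epsilon/\eta.$$

Now apply Lemma 2 to $v\mapsto F(\eta v)-f(0)$, with $3M\epsilon$ in place of $\epsilon$. □

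Lemma 3 is local, and in high dimension a bounded set may need many small balls to cover it. We control this number through $\operatorname{width}(Y)=\mathbb E_g\sup_{y\in Y}\langle g,y\rangle$, where $g$ is a standard Gaussian vector.

**Lemma 4** (Covering)**.** *Let $Y$ have diameter at most $D$, and let $0<\eta\le D$. Suppose that for every $y'\in Y$ and $\ell\ge\eta$, the set $\{y\in Y:\|y-y'\|\le\ell\}$ has width at most $\ell\sqrt\tau$. Then $Y$ is covered by at most $(2D/\eta)^{C\tau}$ balls of radius $\eta$ centred in $Y$.*

*Proof.* Sudakov's inequality [16, Theorem 7.4.1] says that $L$ points at mutual distances at least $s$ have width at least $cs\sqrt{\log L}$. Taking a maximal $\ell/2$-separated subset, we can therefore cover each of the sets above by at most $e^{C\tau}$ balls of radius $\ell/2$ centred in $Y$. Start from $\ell=D$ and halve at most $\log_2(2D/\eta)$ times. □

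### 3.2 Upper bounds

**Theorem 1** (Rate for exponential families)**.** *Under (A1)-(A3), for all $t\ge3$, we have $\sum_{k=1}^t\sqrt{\Delta_k}\le(\kappa\log t)^{C\tau}$ and*

$$\min_{k\in\{1,\dots,t\}}\max\Big\{\Delta_k,\ \rho\|\lambda^{k+1}-\lambda^k\|^2,\ \tfrac1\rho\|\nabla f(\lambda^k)\|^2\Big\}\le\frac{(\kappa\log t)^{C\tau}}{t^2}.$$

*Proof.* Rescale $\lambda$ so that $\rho=1$. Subtract the same linear function from $A$ and $B$ so that all $c_i=0$. Then $\|\nabla B\|\le\kappa$, and by (2) also $\|\nabla A\|\le\kappa$ at the iterates. By (A1) the iterates have diameter at most $2\kappa$. Convexity of $A$ then gives $\sum_{k\ge1}\Delta_k\le4\kappa^2$.

We have $\|\nabla f(\lambda^k)\|\le2\kappa$. Evaluating the surrogate at $\lambda^k-\nabla f(\lambda^k)/(4\kappa^2)$ and using (A3) shows that $\Delta_k\ge\|\nabla f(\lambda^k)\|^2/(8\kappa^2)$. Together with (2) and (A1), this gives

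$$\|\lambda^{k+1}-\lambda^k\|\le\|\nabla f(\lambda^k)\|\le3\kappa\sqrt{\Delta_k}. \tag{6}$$

So the second claim follows from the first, and it suffices to prove (5) with $p=C\tau$.

*Step 1: reduction near an iterate $\bar\lambda$.* For complex $\zeta$ with $\|\zeta\|\le1/(2\kappa)$, we have $|e^{\langle S,\zeta\rangle}-1|<2/3$. Hence $B(\bar\lambda+\zeta)-B(\bar\lambda)$, an average of logarithms of posterior means of $e^{\langle S,\zeta\rangle}$, is holomorphic and bounded by $2$. By (A3) and Cauchy's estimates, on $\|\zeta\|\le1/(4\kappa)$ the first three derivatives of $f(\bar\lambda+\zeta)$ are bounded by $C\kappa$, $C\kappa^2$ and $C\kappa^3$.

Let $V$ be spanned by the eigenvectors of $\nabla^2B(\bar\lambda)$ with eigenvalue above $1/2$, so that $\dim V\le2\tau$. Let $\Pi$ be the projection onto $W=V^\perp$. The operator $H=\Pi\nabla^2f(\bar\lambda)|_W$ satisfies $H\succeq\frac12I$. Define

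$$\Psi(\zeta)=\Pi\zeta-H^{-1}\Pi\nabla f(\bar\lambda+\zeta).$$

Then $\|D_w\Psi\|\le C\kappa^3\|\zeta\|$ and $\|\Pi\zeta-\Psi(\zeta)\|\le2\|\nabla f(\bar\lambda+\zeta)\|$. So Lemma 3 applies to $f(\bar\lambda+\cdot)$ with $N=\|\cdot\|$ and $M=C\kappa^3$, provided that $\|\nabla f(\bar\lambda)\|\le\eta/2$, where $\eta=1/(8M^2)$.

*Step 2: covering.* Let $Z$ be the set of iterates with $\|\nabla f\|\le\eta/4$, and let $Y=\nabla B(Z)$. Take $\lambda,\lambda'\in Z$ with images $y,y'$. By (A1),

$$\|\lambda-\lambda'\|\le\|y-y'\|+\eta/2. \tag{7}$$

Suppose that $\|y-y'\|\le\ell$, where $\ell\ge\eta/2$. Using the convexity of $B$ twice, for every $u\in\mathbb R^d$ we get

$$\begin{aligned}B(\lambda'+u)&\ge B(\lambda)+\langle y,\lambda'+u-\lambda\rangle\\&\ge B(\lambda')-\langle y-y',\lambda-\lambda'\rangle+\langle y,u\rangle\\&\ge B(\lambda')-2\ell^2+\langle y,u\rangle.\end{aligned}$$

By the heat equation and (A2), $\mathbb E_gB(\lambda'+sg)-B(\lambda')\le s^2\tau/2$. Take $u=sg$ with $s=2\ell/\sqrt\tau$, then take the supremum over $y$ and the expectation over $g$. This yields

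$$\operatorname{width}\{y\in Y:\|y-y'\|\le\ell\}\le\frac{2\ell^2}s+\frac{s\tau}2=2\ell\sqrt\tau.$$

By Lemma 4 and (7), $Z$ is covered by at most $\kappa^{C\tau}$ balls of radius $\eta$ centred in $Z$.

*Step 3: conclusion.* Put $\epsilon=6\kappa\sqrt\delta$. If $\epsilon>\eta/2$, then (5) follows from $\sum_k\Delta_k\le4\kappa^2$. Otherwise, by (6), each $\lambda^k$ with $\Delta_k\le\delta$ lies in $Z$ and is $\epsilon$-critical for one of the centres. Its interval $[f(\lambda^{k+1}),f(\lambda^k)]$ has length at most $\epsilon$, so it lies in the set measured by Lemma 3. The intervals do not overlap, and summing over the centres gives (5). □

We now treat Gaussian mixtures without strong-convexity. A light component can move a long way while barely changing $f$, so we locate the components one at a time, from heaviest to lightest.

**Theorem 2** (Rate for Gaussian mixtures)**.** *For every $K$ there is a constant $C_K$ with the following property. Take a finite dataset in any dimension with all $\|x_i\|\le R$, where $R\ge2$. Run EM for $K$ components with identity covariance and unknown weights and means, from any initialization with positive weights. Then for all $t\ge3$,*

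$$\sum_{k=1}^t\sqrt{\Delta_k}\le(R\log t)^{C_KR^2},\qquad\text{and so}\qquad\min_{k\in\{1,\dots,t\}}\Delta_k\le\frac{(R\log t)^{2C_KR^2}}{t^2}.$$

*Proof.* Constants in this proof may depend on $K$. For $k\ge1$ all means have norm at most $R$, so $-2R^2\le\phi(x_i)\le0$ and $\sum_{k\ge1}\Delta_k\le2R^2$. It suffices to prove (5) with $\kappa=R$ and $p=CR^2$.

Let $M=C_1R^2$, $\eta=1/(8M^2)$ and $\xi=R^{-C_2}$. We choose $C_1$ large enough for Step 3, and then $C_2$ large in terms of $C_1$. If $\sqrt\delta>\xi^2e^{-2R^2}/K$, then (5) follows from the bound on $\sum_k\Delta_k$. So assume that $\sqrt\delta\le\xi^2e^{-2R^2}/K$.

*Step 1: removing negligible components.* From each iterate $\lambda^k$ with $\Delta_k\le\delta$, delete the components with $\pi_j<\delta/\xi^2$, without renormalizing. Call the result a *truncated point*.

The deleted components have total weight at most $e^{-2R^2}\sqrt\delta$. Their total responsibility at each data point is therefore at most $\sqrt\delta$. So deletion multiplies $e^{\phi}$ and each remaining $q_j$ by $1+O(\sqrt\delta)$. Combining this with (4), the truncated point $\lambda$ satisfies

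$$|\pi_j^+/\pi_j-1|+\|\mu_j^+-\mu_j\|\le C\xi\quad\text{for every remaining }j, \tag{8}$$

$$|f(\lambda)-f(\lambda^k)|+\|\nabla f(\lambda)\|+\sum_j\pi_j^+\|\mu_j^+-\mu_j\|\le CR\sqrt\delta. \tag{9}$$

*Step 2: covering.* Group the truncated points by their set of remaining components, and by the cell containing each $a_j\in[\log\delta,0]$ in a grid of spacing $\xi$. There are at most $(R\log(1/\delta))^C$ groups. Fix a group, let $p_j$ be the weights of one member, and relabel so that $p_1\ge p_2\ge\cdots$. By (8), every member has $\pi_j^+=p_j(1+O(\xi))$.

We refine the group in at most $K$ stages. At stage $i$ we are given a piece on which each $\mu_j$ with $j<i$ varies by at most $\xi_i$, where $\xi_1=\xi\le\xi_i\le1$. Take two points $\lambda,\lambda'$ of the piece, and write $s=\sum_{j\ge i}q_j$. Then

$$\sum_{j\ge i}\mathbb E\Big[(q_j-q_j')\log\frac{q_j}{q_j'}\Big]=\sum_{j\ge i}\mathbb E[(q_j-q_j')(\phi_j-\phi_j')]-\mathbb E[(s-s')(\phi-\phi')]. \tag{10}$$

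We estimate the three parts of (10) in turn.

- The $j$th term on the left is at least $\mathbb E[q_j\log(q_j/q_j')-q_j+q_j']$, which is at least $\pi_j^+\mathrm{KL}(\nu_j\|\nu_j')$.
- The function $\phi_j-\phi_j'$ is $\langle x,\mu_j-\mu_j'\rangle$ plus a constant of size at most $R^2$. By (8), the $j$th term on the right is $p_j\big(\|\mu_j^+-(\mu_j^+)'\|^2+O(R^2\xi)\big)$.
- The last term vanishes if $i=1$. If $i>1$, then $1-s=e^{-\phi}\sum_{j<i}e^{\phi_j}$, so $\phi-\phi'=\log\frac{1-s'}{1-s}+O(R\xi_i)$. This logarithm has the sign of $s-s'$. Hence $-\mathbb E[(s-s')(\phi-\phi')]\le CR\xi_i\,\mathbb E[s+s']\le CR\xi_ip_i$.

Set $y=(\sqrt{p_j/p_i}\,\mu_j^+)_{j\ge i}$, and define $y'$ in the same way. If $\|y-y'\|\le\ell$ and $\ell\ge R\sqrt{\xi_i}$, these estimates give

$$\mathrm{KL}(\nu_j\|\nu_j')\le C\ell^2p_i/p_j\qquad\text{for all }j\ge i. \tag{11}$$

For a vector $g$ and $u>0$, the variational formula for KL divergence gives

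$$u\langle g,\mu_j^+\rangle\le\mathrm{KL}(\nu_j\|\nu_j')+\log\mathbb E_j'e^{u\langle g,x\rangle}.$$

By Jensen's inequality, the Gaussian expectation of the last term is at most $u^2R^2/2$. Fix $\lambda'$ and optimize over $u$. The vectors $\mu_j^+$ that arise under (11) then form a set of width at most $CR\ell\sqrt{p_i/p_j}$. Summing over $j$, the points $y$ within $\ell$ of $y'$ form a set of width at most $CR\ell$.

By Lemma 4 and (8), the piece splits into at most $R^{CR^2}$ pieces on which $\mu_i$ varies by at most $\xi_{i+1}=CR\sqrt{\xi_i}$. The constant in this recursion does not depend on $C_2$, and every $\xi_i$ is at most $(CR)^2\xi^{2^{-K}}$. So for large $C_2$ we have $\xi_i\le1$ throughout, and the final pieces have diameter at most $\eta$. There are at most $(R\log(1/\delta))^{CR^2}$ final pieces in all.

*Step 3: reduction.* Pick a point $\bar\lambda$ in a final piece, and mark quantities at $\bar\lambda$ with a bar. Let $c_0=1/(48K)$. Let $U$ be spanned by the $\bar\mu_j$ and by the eigenvectors of $\sum_j\bar{\mathbb E}_j[xx^\top]$ with eigenvalue above $c_0$. This matrix has trace at most $KR^2$, so $\dim U\le CR^2$. Let $\Pi$ be the projection onto $U^\perp$.

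Let $W$ consist of the perturbations that fix the weights and move each mean by some $w_j\in U^\perp$. Its orthogonal complement $V$ has dimension at most $CR^2$. Define

$$\Psi(\zeta)=\big(\Pi\mu_j^+(\bar\lambda+\zeta)\big)_j,\qquad N(w)=\sum_j\bar\pi_j^+\|w_j\|.$$

Since $\Pi\bar\mu_j=0$, we have $w-\Psi(\zeta)=(\Pi(\mu_j-\mu_j^+))_j$. In particular, (8) gives $\|\Psi(0)\|\le\eta$.

For complex $\zeta$ with $\|\zeta\|\le c/R$, each $e^{\phi_j}$ is its value at $\bar\lambda$ times $1+O(R\|\zeta\|)$. The same then holds for $q_j$, for $\pi_j^+$ and for the masses of $\nu_j$. So $f$ and $\Psi$ are holomorphic there, with

$$\|\Psi\|+\|\nabla f\|\le CR,\qquad\|\nabla_{\mu_j}f\|\le CR\,\bar\pi_j^+.$$

Cauchy's estimates and the symmetry of $\nabla^2f$ now give all the bounds in Lemma 3 that involve $M$.

It remains to check the two contraction bounds on $\|\zeta\|<1/M$. Let $u,u'$ be unit vectors in the complexification of $U^\perp$. The derivative of $\langle u',\mu_j^+\rangle$ with respect to $\mu_l$ in the direction $u$ is

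$$\mathbb E_j\big[(1_{j=l}-q_l)\langle u',x-\mu_j^+\rangle\langle u,x-\mu_l\rangle\big].$$

For large $C_1$, its modulus is at most

$$2\,\bar{\mathbb E}_j\big[(1_{j=l}+\bar q_l)\,|\langle u',x-\mu_j^+\rangle|\,|\langle u,x-\mu_l\rangle|\big].$$

By the choice of $U$, we have $|\langle u',\mu_j^+\rangle|\le2\bar{\mathbb E}_j|\langle u',x\rangle|\le2\sqrt{c_0}$ and $|\langle u,\mu_l\rangle|\le\|\zeta\|\le\sqrt{c_0}$. So under every $\bar\nu_i$, the two inner products in the last display have $L^2$ norms at most $3\sqrt{c_0}$ and $2\sqrt{c_0}$.

The measure $(1_{j=l}+\bar q_l)\bar\nu_j$ is bounded both by $2\bar\nu_j$ and by $2(\bar\pi_l^+/\bar\pi_j^+)\bar\nu_l$. By Cauchy-Schwarz, the $(j,l)$ block of $D_w\Psi$ has norm at most

$$24c_0\min\{1,\bar\pi_l^+/\bar\pi_j^+\}=\frac1{2K}\min\{1,\bar\pi_l^+/\bar\pi_j^+\}.$$

This gives contraction by $1/2$ in both $\|\cdot\|$ and $N$.

*Step 4: conclusion.* Take $\epsilon=CR\sqrt\delta$. By (9), each truncated point $\lambda$ is $\epsilon$-critical for its piece, and the corresponding interval $[f(\lambda^{k+1}),f(\lambda^k)]$ lies within $\epsilon$ of $f(\lambda)$. Summing the bound of Lemma 3 over the pieces proves (5). □

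### 3.3 Lower bound

We build a dataset that couples $b$ angles like a train of gears, each turning $m$ times as fast as the one before. A weak force turns the first angle. EM must keep moving, but it makes little headway until the last angle has turned many times.

**Theorem 3** (Hard datasets)**.** *Let $b\ge2$ and $m\ge5$ be integers with $m\equiv1\pmod4$, and let $t\ge(144m)^{m+1}m^{2b-2}$. There are a finite dataset in $\mathbb R^{2b}$, invariant under $x\mapsto-x$ and with all $\|x_i\|\le4\sqrt b$, and an initialization for which iteration (3) satisfies*

$$2\Delta_k\ge\|\lambda^{k+1}-\lambda^k\|^2\ge\frac{c\,m^{2b-2}}{b\,t^2}\qquad\text{for all }k\le t.$$

*Proof.* The first inequality is (1). For the second, it is enough to construct a data distribution on the ball. Symmetrizing it does not change (3). It is then a weak limit of symmetric empirical distributions on the ball, along which $\nabla f$ converges uniformly on bounded sets. The first $t+1$ iterates therefore converge too, and the bound carries over with a smaller $c$.

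*Step 1: the distribution.* Identify $\mathbb R^{2b}$ with $\mathbb C^b$, keeping the real inner product, and let $e_1,\dots,e_b$ be the standard basis. Set

$$R=4\sqrt b,\qquad\sigma=\frac1{36m},\qquad\gamma_0=(144m)^{-(m+1)},\qquad\epsilon=\frac{m^{2b-2}}{20000\,t}\le\frac{\gamma_0}{20000}.$$

Draw $x$ from one of the following $2b$ sources, each with probability $1/(2b)$. Densities are relative to uniform angles.

- For $1\le j\le b$, take $x=Re^{i\alpha}e_j$. The density of $\alpha$ is $1+\epsilon\cos2\alpha$ if $j=1$, and $1$ otherwise.
- For $1\le j<b$, take $x=\sigma R(e^{i\alpha}e_j+e^{i\alpha'}e_{j+1})$, with density $1+\cos(\alpha'-m\alpha)$.
- Take $x=0$.

Write $R\lambda_j=a_je^{is_j}$ in polar form and put $\psi=\log\cosh$. Let $\operatorname{avg}$ denote the average over uniform angles. Shifting the angles gives

$$2bf=\sum_ju(a_j)-\sum_{j<b}\big[\chi(a_j,a_{j+1})+\gamma(a_j,a_{j+1})\cos(s_{j+1}-ms_j)\big]-\epsilon\beta(a_1)\cos2s_1, \tag{12}$$

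where

$$\begin{aligned}u(a)&=a^2/16-\operatorname{avg}\psi(a\cos\alpha),\\\beta(a)&=\operatorname{avg}[\psi(a\cos\alpha)\cos2\alpha],\\\chi(a,a')&=\operatorname{avg}\psi(\sigma a\cos\alpha+\sigma a'\cos\alpha'),\\\gamma(a,a')&=\operatorname{avg}[\psi(\sigma a\cos\alpha+\sigma a'\cos\alpha')\cos m\alpha\cos\alpha'].\end{aligned}$$

Since $|\tanh|\le1$, every output of the EM map has $a_j\le R^2(1+2\sigma)/(2b)\le9$. This also holds when $\epsilon=0$.

*Step 2: the coefficients.* We claim that for $a,a'\in[1,9]$,

$$\beta(a)\ge c,\qquad\gamma(a,a')\ge\gamma_0. \tag{13}$$

Jacobi's formula for a smooth function $F$ is

$$\operatorname{avg}[F(a\cos\alpha)\cos p\alpha]=\frac{a^p}{(2p-1)!!}\operatorname{avg}[F^{(p)}(a\cos\alpha)\sin^{2p}\alpha].$$

The right side is $(a/2)^p/p!$ times a weighted average of $F^{(p)}$ on $[-a,a]$. Taking $p=2$ gives $\beta(a)\ge\operatorname{sech}^2(9)/8$.

Applying the formula to both angles shows that $\gamma(a,a')$ is $(\sigma a/2)^m(\sigma a'/2)/m!$ times an average of $\psi^{(m+1)}(y)$ over $|y|\le1/(2m)$. Since $m\equiv1\pmod4$, the product expansion of $\cosh$ gives

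$$\psi^{(m+1)}(y)=2\,m!\sum_{l\ge1}\operatorname{Re}\big((l-\tfrac12)\pi-iy\big)^{-(m+1)}.$$

In this range each complex power has argument less than $1$ in absolute value, and the first has modulus at least $2^{-(m+1)}$. Thus $\psi^{(m+1)}(y)\ge m!\,2^{-(m+1)}$, and $\gamma\ge(\sigma/4)^{m+1}=\gamma_0$.

*Step 3: the iterates stay in a valley.* Let $\Phi\ge0$ be the right side of (12) at $\epsilon=0$, minus its minimum. The minimum is attained because the function is coercive. The function $\Phi$ is invariant under the rotations

$$s_j\mapsto s_j+m^{j-1}\theta\qquad(j=1,\dots,b). \tag{14}$$

If $a_j<1$, then $u(a_j)\ge-1/4$, whereas $u(4)\le1-8/\pi+\log2<-0.85$. Moving $a_j$ to $4$ changes the adjacent bracketed terms of (12) by at most $8\sigma$ in total, since $\psi$ is $1$-Lipschitz. So $\Phi>1/2$ at such a point. If instead all $a_j\in[1,9]$, aligning the angles and using (13) shows that $\Phi\ge\gamma_0(1-\cos(s_{j+1}-ms_j))$ for each $j<b$.

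Let $\lambda^0$ minimize $\Phi$. It is a fixed point of the EM map for $\epsilon=0$, so all $a_j\in[1,9]$ and $s_{j+1}-ms_j\in2\pi\mathbb Z$. By (14) we may take $s_1=\pi/4$.

The last term of (12) is at most $9\epsilon$ in absolute value at every $\lambda^k$. Monotonicity of $f$ and (1) therefore give

$$\Phi(\lambda^k)\le18\epsilon<\gamma_0,\qquad\sum_{k\ge0}R^2\|\lambda^{k+1}-\lambda^k\|^2\le288\epsilon. \tag{15}$$

In particular, every $\lambda^k$ has $a_j\in[1,9]$ and $\cos(s_{j+1}-ms_j)>0$.

*Step 4: the first angle moves slowly.* Lift the angles to $\mathbb R$ by taking each increment in $(-\pi,\pi]$. Since $a_j\ge1$, an increment has size at most $\frac\pi2R\|\lambda^{k+1}-\lambda^k\|\le27\sqrt\epsilon$. So $s_{j+1}-ms_j$ changes by less than $\pi$ per step, and it never leaves its initial component of $\{\cos>0\}$.

Fix $k\le t$, and let $\theta_j$ be the total change in $s_j$ after $k$ steps. We have shown that $|\theta_{j+1}-m\theta_j|<\pi/2$. By (15) and Cauchy-Schwarz, $|\theta_b|\le27\sqrt{t\epsilon}\le0.2\,m^{b-1}$. Hence

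$$|\theta_1|\le\frac{|\theta_b|}{m^{b-1}}+\frac\pi2\sum_{j\ge1}m^{-j}\le0.2+\frac\pi8<0.6.$$

It follows that $\sin2s_1=\cos2\theta_1>1/3$ at $\lambda^k$.

*Step 5: the gradient stays large.* Differentiate (12) at $\lambda^k$ along the rotation (14). Only the last term contributes, and its derivative is $2\epsilon\beta(a_1)\sin2s_1\ge c\epsilon$. The rotation moves $\lambda^k$ at speed at most $10m^{b-1}/R$. Therefore

$$\|\lambda^{k+1}-\lambda^k\|=\|\nabla f(\lambda^k)\|\ge\frac{c\,\epsilon R}{b\,m^{b-1}}\ge\frac{c\,m^{b-1}}{\sqrt b\,t}.\qquad\square$$

Let $\mathcal W_K(t,R)$ be the supremum of $\min_{1\le k\le t}\Delta_k$ for the mixture of Section 2.2. The supremum is over all dimensions, all finite datasets with $\|x_i\|\le R$, and all initializations with positive weights.

**Theorem 4** (Worst-case rate)**.** *Fix $K\ge2$. There are constants $c>0$ and $C_K$ such that, for all sufficiently large $t$ and all $R$ with $32\le R^2\le\log t/\log\log t$,*

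$$\frac{(\log t)^{cR^2}}{t^2}\le\mathcal W_K(t,R)\le\frac{(\log t)^{C_KR^2}}{t^2}.$$

*If $R^2\ge17\log t/\log\log t$, then $t^{-1-o(1)}\le\mathcal W_K(t,R)\le2R^2/t$. For $R=R(t)$ with $R^2\ge32$, we have $\mathcal W_K(t,R)=t^{-2+o(1)}$ if and only if $R^2=o(\log t/\log\log t)$.*

*Proof.* The upper bounds follow from Theorem 2 and from $\sum_{k\ge1}\Delta_k\le2R^2$.

For the lower bounds, take a symmetric dataset. Place components of total weight $1/2$ at $\lambda^0$ and the others at $-\lambda^0$. EM then preserves the weights and moves the means according to (3), with the same gains. So Theorem 3 applies for every $K\ge2$.

Let $m$ be the least integer with $m\ge\sqrt{\log t}$ and $m\equiv1\pmod4$. Then $(144m)^{m+1}=t^{o(1)}$.

In the first range, take $b=\lfloor R^2/16\rfloor\ge2$. For large $t$ we have $m^{2b}\le t^{1/8}$, so Theorem 3 gives

$$t^2\,\mathcal W_K(t,R)\ge\frac{c(\log t)^{b-1}}b\ge(\log t)^{b/4}\ge(\log t)^{R^2/128}.$$

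In the second range, take the largest $b$ that Theorem 3 allows. Then $m^{2b-2}=t^{1-o(1)}$ and $b\le1+\log t/\log\log t$. So $16b\le R^2$ for large $t$, and $\mathcal W_K(t,R)\ge t^{-1-o(1)}$.

The last claim follows from the first, because $\mathcal W_K$ is nondecreasing in $R$. □

The symmetric mixture has $\tau=R^2$, so the same examples show that the power of $\log t$ in Theorem 1 must grow linearly with $\tau$.

## 4 Discussion

Theorem 4 locates the transition between the two rates at $\log t$ of order $R^2\log R$. Well before that time, the exponent in the $O(1/t)$ bounds of [3, 5] cannot be improved, even for two Gaussians. Well after it, the rate is nearly $1/t^2$. For fixed $K$ and $R$, the rule that stops when the gain falls below $\delta$ halts within $\delta^{-1/2}$ iterations, up to a power of $\log(1/\delta)$. A known common covariance can be handled by whitening, with $R$ measured in Mahalanobis distance.

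Because Theorems 1 and 2 bound $\sum_k\sqrt{\Delta_k}$, they control most of the first $t$ iterations as well as the best one. No uniform rate holds for the last iteration. For the data $\{-2,2\}$, iteration (3) is $\lambda\mapsto2\tanh2\lambda$, and a start close enough to zero delays a gain of constant size until any chosen time. Our bounds also measure stationarity only, and say nothing about the quality of the point reached.

The absence of the dimension is useful when the spread of the data is moderate relative to the component variance, as in soft clustering of normalized features. For data drawn from the model itself, $R^2$ is typically at least of the order of the dimension. The constants are large, and our proof gives a $C_K$ that grows exponentially in $K$. It would be useful to find the true dependence on $K$, and to extend Theorem 2 to unknown covariances with eigenvalues bounded below.
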